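# A Short Proof of Task Learning in In-Context Learning on Markov Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li et al. (2026) proved that a transformer trained to optimality on $K$ random Markov chains predicts, for large $K$, according to the transition frequencies of its prompt. We give a short, elementary proof of this theorem. One application of Cauchy–Schwarz bounds the distance from the trained predictor to Laplace's rule by the distance between two mixture distributions, and one variance calculation bounds the latter. The argument needs no exponential concentration inequality, no union bound over prompts, and no analysis of the finite-prior Bayes predictor. It also proves more. The assumption that $K$ is exponential in the sequence length $T$ disappears, and the error on random prompts depends polynomially on $T$. We also give a short proof of the companion theorem for the Bayes predictor, and extend both results to multi-state higher-order chains.

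## 1. Introduction

A pretrained transformer can use its prompt to identify a task seen in training (*task retrieval*) or to estimate a new rule (*task learning*) (Pan et al., 2023; Lin & Lee, 2024). Mixtures of Markov chains separate these two modes of in-context learning (ICL) cleanly. In experiments, the first gives way to the second as the number $K$ of pretraining chains grows (Lepage et al., 2025; Park et al., 2025).

Li et al. (2026) gave a theory of this transition. Their principal result on trained models, Theorem 4, concerns binary sequences of length $T$ with initial law $(\mu_0,\mu_1)$. Let $g$ minimize the next-token loss over a transformer class containing the uniform-prior Bayes predictor, and assume $K\gtrsim T^22^T\log(2^TK)/\min\{\mu_0,\mu_1\}$. Draw a non-degenerate prompt $x$ of length $n$ uniformly, and suppose that both states have frequency at least $\gamma$ in it. Then, with probability at least $1-1/\log K-1/K$,

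$$|g(x)-\hat f(x)|\lesssim \frac{\log K}{\sqrt K}+\frac1n. \tag{1}$$

Here $\hat f$ is the empirical Markov predictor, and the hidden constant depends on $T$, $\gamma$ and $\min\{\mu_0,\mu_1\}$.

Their proof first controls the finite-prior Bayes predictor on every prefix and then transfers this control to $g$. Since that predictor does not appear in (1), we ask:

*Can task learning be deduced directly from the optimality of the trained predictor?*

### 1.1. Main Contributions

We show that it can. All proofs are given in full and use no result of Li et al. (2026).

- **Trained predictors.** Theorem 2 and Corollary 1 give (1) and its version with optimization error. The proof uses the beta integral, $\log v\le v-1$, Cauchy–Schwarz and Markov's inequality. It needs no lower bound on $K$ in terms of $T$.
- **The Bayes predictor.** Theorem 1 strengthens Theorem 3 of Li et al. by a single Chernoff calculation. It is not needed for Theorem 2.
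- **General chains.** Theorem 3 carries both arguments to any finite alphabet and any Markov order.

### 1.2. Related Work

**Task retrieval and learning on Markov data.** Edelman et al. (2024), Park et al. (2025) and Gibson et al. (2026) study the mechanisms that transformers develop on Markov data. The only earlier proof of (1) that we know is that of Li et al. (2026, Appendix D). It applies Bernstein's inequality to the numerator and denominator of the finite-prior Bayes predictor, with a union bound over prefixes. A multiplicative Chernoff bound and a second union bound give a lower bound on the training probability of each prompt. The pointwise estimates are then converted into an excess loss through a Kullback–Leibler decomposition, and converted back by two uses of Pinsker's inequality. We replace all of these steps by the two displays (13) and (14). We keep their choice of Laplace's rule as the comparator and their elementary estimate of its smoothing bias.

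**Likelihood methods and sampled mixtures.** Our tools are classical, and our contribution is to show that they suffice here.

- Display (13) adapts the basic inequality of maximum likelihood theory (van de Geer, 1993). A closely related Hellinger bound, with a $\chi^2$ misspecification term, is Proposition B.1 of Foster et al. (2024); see also Rohatgi et al. (2025).
- Display (14) is the second-moment calculation familiar from channel resolvability (Hayashi, 2006) and importance sampling (Agapiou et al., 2017).
- The likelihood bound in Lemma 1 is the standard regret bound for Laplace's rule (Cesa-Bianchi & Lugosi, 2006, Chapter 9), applied to each state.
- The finite-prior Bayes predictor is a self-normalized importance sampling estimator. Cardoso et al. (2022) give an exponential tail bound for such estimators. Our proof of Theorem 1 uses the old device of clearing the denominator of a ratio (Fieller, 1954).

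**Notation.** We write $|x|$ for the length of a word $x$, and $xa$ for $x$ followed by the token $a$. For probability vectors, $\mathrm{TV}(\pi,\pi')=\frac12\sum_a|\pi_a-\pi'_a|$. Logarithms are natural.

## 2. Problem Setup

We use the model of Li et al. (2026).

**Markov chain model.** Fix an initial law $(\mu_0,\mu_1)$ with $\mu_{\min}:=\min\{\mu_0,\mu_1\}>0$. For $x\in\{0,1\}^n$, let $N_{ij}$ count the transitions $i\to j$ in $x$. Put $N_i=N_{i0}+N_{i1}$, so that $N_0+N_1=n-1$. The chain with transition probabilities $\boldsymbol P_{0,1}=p$ and $\boldsymbol P_{1,0}=q$ gives $x$ the probability

$$\mathbb P_{\boldsymbol P}(x)=\mu_{x_1}(1-p)^{N_{00}}p^{N_{01}}q^{N_{10}}(1-q)^{N_{11}}. \tag{2}$$

**Definition 1** (Pretraining tasks). *The tasks $\boldsymbol P^{(1)},\dots,\boldsymbol P^{(K)}$ have independent parameters $(p,q)\sim\mathrm{Unif}(0,1)^2$. Write $\mathbb P_k=\mathbb P_{\boldsymbol P^{(k)}}$ and*

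$$\rho_K(x)=\frac1K\sum_{k=1}^K\mathbb P_k(x),\qquad \rho(x)=\mathbb E\,\mathbb P_1(x).$$

**Pretraining and ICL.** A predictor $g$ assigns a next-token distribution $g(\cdot\mid x)$ to each prefix. We abbreviate $g(x)=g(1\mid x)$. Given a warm-up length $1\le\hat T\le T-1$, let $H=T-\hat T$ and $\mathcal X=\{x:\hat T\le|x|\le T-1\}$. The pretraining loss is

$$\mathcal L(g)=-\frac1H\sum_{x\in\mathcal X}\sum_a\rho_K(xa)\log g(a\mid x). \tag{3}$$

The loss involves only prefixes in $\mathcal X$. Statements about trained predictors therefore concern lengths $\hat T\le n\le T-1$, as in the proof of Li et al.

The finite-prior Bayes predictor, the uniform-prior Bayes predictor and the empirical Markov predictor are

$$f_K(a\mid x)=\frac{\rho_K(xa)}{\rho_K(x)}=\frac{\sum_k\mathbb P_k(x)\boldsymbol P^{(k)}_{x_n,a}}{\sum_k\mathbb P_k(x)},\qquad u(a\mid x)=\frac{\rho(xa)}{\rho(x)},\qquad \hat f(a\mid x)=\frac{N_{x_na}}{N_{x_n}}. \tag{4}$$

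Li et al. denote them by $f_K^*$, $f^*_{\rm unif}$ and $\hat{\boldsymbol P}_{x_n,\cdot}$.

## 3. Main Results

Fix $\gamma\in(0,1/2)$. Call a prompt of length $n\ge2$ *balanced* if $N_0,N_1\ge\gamma(n-1)$. This is the condition $\hat c_0\in[\gamma,1-\gamma]$ of Li et al. We need two facts about the uniform prior, proved in Appendix A.

**Lemma 1.** *For every transition matrix $\boldsymbol P$ and every $x\in\{0,1\}^n$,*

$$\mathbb P_{\boldsymbol P}(x)\le R_n\,\rho(x),\qquad R_n:=\frac{(n+1)^2}{4}. \tag{5}$$

*If $x$ is balanced, then*

$$|u(x)-\hat f(x)|\le b_n:=\frac1{\gamma(n-1)+2}. \tag{6}$$

### 3.1. Analysis of the Bayes Predictor

The retrieval bound of Li et al. (their Theorem 1) needs no simplification. If $k^*$ is the most likely task and $(n-1)\Delta$ is the gap between the two largest log-likelihoods, their argument reads

$$\big|f_K(x)-\boldsymbol P^{(k^*)}_{x_n,1}\big|\le\sum_{k\ne k^*}\frac{\mathbb P_k(x)}{\mathbb P_{k^*}(x)}\le(K-1)e^{-(n-1)\Delta}.$$

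Their Theorem 2, an explicit transformer for $f_K$, is independent of task learning, and we do not revisit it. For task learning we prove the following.

**Theorem 1.** *Let $K\ge1$ and $\delta\in(0,1)$, and fix a balanced prompt $x$ of length $n$. With probability at least $1-\delta$ over the tasks,*

$$|f_K(x)-\hat f(x)|\le\min\Big\{\frac2{\sqrt{\rho(x)}},\,n+1\Big\}\sqrt{\frac{\log(2/\delta)}K}+b_n. \tag{7}$$

The proof is in Appendix B.1.

- The first entry of the minimum implies Theorem 3 of Li et al., whose bound is $8\sqrt{\log(4/\delta)/(K\rho(x))}+1/(\gamma(n-1))$. Their lower bound on $K$ is not needed.
- The second entry makes the sampling error small once $K\gg n^2\log(2/\delta)$, however unlikely the prompt is.

### 3.2. Analysis of Pretrained Transformers

Suppose that a hypothesis class $\mathcal F$ contains $u$, as Li et al. assume. A minimizer of $\mathcal L$ over $\mathcal F$, up to an optimization error $\varepsilon$, then satisfies $\mathcal L(g)\le\mathcal L(u)+\varepsilon$. We use nothing else about $g$.

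**Theorem 2.** *Let $K\ge1$, $\delta\in(0,1)$ and $\varepsilon\ge0$. Set*

$$\eta=\frac{(T+1)\lambda}{\sqrt K}+\sqrt\varepsilon,\qquad\lambda=\delta^{-1/2}.$$

*With probability at least $1-\delta$ over the tasks, the following hold for every predictor $g$ with $\mathcal L(g)\le\mathcal L(u)+\varepsilon$.*

*(i) We have*

$$\frac1H\sum_{x\in\mathcal X}\rho(x)\big(g(x)-u(x)\big)^2\le\eta^2. \tag{8}$$

*(ii) For every $\hat T\le n\le T-1$ and $\alpha\in(0,1]$, fewer than $\alpha2^n$ balanced prompts of length $n$ violate*

$$|g(x)-\hat f(x)|\le(n+1)\sqrt{\frac{H}{8\mu_{\min}\alpha}}\;\eta+b_n. \tag{9}$$

*The theorem also holds with $\lambda=1+\sqrt{\log(1/\delta)}$.*

The proof is in Appendix B.2. For $\alpha=2^{-n}$ there are no exceptional prompts. Taking also $\delta=1/\log K$ and $\lambda=\delta^{-1/2}$, and using $b_n\le1/(\gamma n)$, we obtain the theorem of Li et al.

**Corollary 1.** *Let $K\ge3$ and $u\in\mathcal F$, and let $g$ minimize $\mathcal L$ over $\mathcal F$ up to an error $\varepsilon\ge0$. With probability at least $1-1/\log K$ over the tasks, all balanced prompts of all lengths $\hat T\le n\le T-1$ satisfy*

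$$|g(x)-\hat f(x)|\le C\Big(\sqrt{\frac{\log K}{K}}+\sqrt\varepsilon\Big)+\frac1{\gamma n}, \tag{10}$$

*where $C$ depends only on $T$ and $\mu_{\min}$.*

Three remarks compare these statements with the original.

- **The stated theorem.** Corollary 1 implies (1), however the balanced prompt is sampled. It also implies the approximate-minimizer bound (19) of Li et al. The coefficient of $1/n$ in (10) does not depend on $T$. This matters, because $T/n>1$ would bound the error trivially.

- **The explicit constants.** The proof of Li et al. contains a bound with free confidence parameters, and Theorem 2 improves that too. For $n\ge3$ there are $2^n-4\ge2^{n-1}$ non-degenerate prompts, meaning those with $N_0,N_1\ge1$. Draw one uniformly, and apply (9) with $\varepsilon=0$, with $\alpha/2$ in place of $\alpha$, and with the second choice of $\lambda$, for which $\lambda^2\le2\log(4/\delta)$. With probability at least $1-\delta-\alpha$, the prompt, if balanced, satisfies

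$$|g(x)-\hat f(x)|\le(n+1)(T+1)\sqrt{\frac{H\log(4/\delta)}{2\mu_{\min}\alpha K}}+b_n. \tag{11}$$

  The bound at the end of their Appendix D.2 has the same second term. Its first term is larger by a factor of at least $\sqrt{8T2^T/\mu_{\min}}$.

- **Prompts from unseen chains.** By (5) and (8), a length-$n$ prompt from any chain $\boldsymbol P$ satisfies $\mathbb E_{x\sim\mathbb P_{\boldsymbol P}}(g(x)-u(x))^2\le R_nH\eta^2$.

**Takeaway:** Once $K$ exceeds a polynomial in $T$, every predictor that fits the pretraining mixture as well as Laplace's rule is close to that rule on most prompts.

## 4. Extension to Multi-State Higher-Order Markov Chains

Consider chains of order $m$ on $S\ge2$ tokens. The rows $\boldsymbol P^{(k)}_{c,\cdot}$, indexed by tasks $k$ and length-$m$ contexts $c$, are independent and uniform on the simplex. The first $m$ tokens have a fixed law, and we consider only words whose initial block has positive probability.

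Let $N_{cj}$ count the occurrences of $c$ followed by $j$, and put $N_c=\sum_jN_{cj}$. Define $\rho_K$, $\rho$, $f_K$, $u$ and $\mathcal L$ as before, with the final context in place of $x_n$ and with $\hat T\ge m$. Set

$$R_n=\Big(1+\frac{n-m}{S^m}\Big)^{S^m(S-1)},$$

which agrees with (5) when $S=2$ and $m=1$.

**Theorem 3.** *Let $K\ge1$, $\delta\in(0,1)$ and $\varepsilon\ge0$.*

*(i) Fix a prompt $x$ of length $n>m$ whose final context $c$ has $N_c\ge\gamma(n-m)$, where $\gamma\in(0,1)$. With probability at least $1-\delta$, every token $j$ satisfies*

$$\Big|f_K(j\mid x)-\frac{N_{cj}}{N_c}\Big|\le2\sqrt{\min\Big\{\frac1{\rho(x)},R_n\Big\}\frac{\log(2S/\delta)}K}+\frac{S-1}{\gamma(n-m)+S}.$$

*(ii) With probability at least $1-\delta$, every $g$ with $\mathcal L(g)\le\mathcal L(u)+\varepsilon$ satisfies*

$$\frac1H\sum_{x\in\mathcal X}\rho(x)\,\mathrm{TV}\big(g(\cdot\mid x),u(\cdot\mid x)\big)^2\le\Big(2\sqrt{\frac{R_T}{\delta K}}+\sqrt\varepsilon\Big)^2.$$

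The proof is in Appendix C. Part (i) implies Theorem 5(ii) of Li et al. Part (ii) gives a quantitative form of the extension to trained predictors that they mention without a formal statement.

## 5. Conclusions

Task learning follows from two observations. The training mixture is close to its mean, and a predictor that competes with the mean's Bayes rule must stay close to that rule. Working with averages over prefixes shortens the proof and removes the exponential requirement on task diversity. Like the original theorem, ours assumes a small population training loss and does not address whether gradient descent reaches it. We have not optimized the powers of $T$ in (11).

# Appendices

## A. The Bayes Predictor under the Uniform Prior

*Proof of Lemma 1.* For $0\le j\le N$ and $p\in[0,1]$,

$$p^j(1-p)^{N-j}\le\binom Nj^{-1}=(N+1)\int_0^1t^j(1-t)^{N-j}\,dt.$$

The inequality holds because a binomial probability is at most one, and the equality is the beta integral. Applying this to both states in (2) gives $\mathbb P_{\boldsymbol P}(x)\le(N_0+1)(N_1+1)\rho(x)$. The two factors sum to $n+1$, which proves (5).

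With $i=x_n$, the same integral gives Laplace's rule $u(x)=(N_{i1}+1)/(N_i+2)$. Hence, for balanced $x$,

$$|u(x)-\hat f(x)|=\frac{|N_i-2N_{i1}|}{N_i(N_i+2)}\le\frac1{N_i+2}\le b_n.\qquad\square$$

## B. Proofs in Section 3

### B.1. Proof of Theorem 1

Let $M=\min\{1,R_n\rho(x)\}$. By (5), the i.i.d. weights $W_k=\mathbb P_k(x)/M$ lie in $[0,1]$. Their mean is $w=\rho(x)/M$. For a set $A$ of tokens and $0<t\le1-u(A\mid x)$, put

$$Z_k=W_k\Big(\sum_{a\in A}\boldsymbol P^{(k)}_{x_n,a}-u(A\mid x)-t\Big).$$

By (4), $\mathbb EZ_k=-tw$, and $f_K(A\mid x)>u(A\mid x)+t$ exactly when $\sum_kZ_k>0$. Also $|Z_k|\le W_k\le1$, so $\mathbb EZ_k^2\le w$. Markov's inequality and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give

$$\Pr\big(f_K(A\mid x)>u(A\mid x)+t\big)\le\big(\mathbb Ee^{tZ_1/2}\big)^K\le\Big(1-\frac{t^2w}2+\frac{t^2w}4\Big)^K\le e^{-Kwt^2/4}. \tag{12}$$

For $t>1-u(A\mid x)$ the event is empty, so the final bound holds for all $t>0$.

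Apply it to $A=\{0\}$ and $A=\{1\}$ with $t=2\sqrt{\log(2/\delta)/(Kw)}$. This gives $|f_K(x)-u(x)|\le t$ with probability at least $1-\delta$. Since $2/\sqrt w=\min\{2/\sqrt{\rho(x)},n+1\}$, adding (6) proves (7). $\square$

### B.2. Proof of Theorem 2

Give each word $xa$ with $x\in\mathcal X$ the weight $\rho(xa)/H$. These weights sum to one. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the corresponding $L^2$ inner product and norm. Define

$$r(xa)=\frac{\rho_K(xa)}{\rho(xa)},\qquad v(xa)=\sqrt{\frac{g(a\mid x)}{u(a\mid x)}},\qquad\chi=\|r-1\|,\qquad h=\|v-1\|.$$

Here $v>0$, because $g$ has finite loss.

**Step 1: Small loss gives $h\le2\chi+\sqrt\varepsilon$.** Since $\rho(xa)=\rho(x)u(a\mid x)$, we have $\|v\|=1$, and hence $h^2=-2\langle1,v-1\rangle$. By (3), $\log v\le v-1$ and Cauchy–Schwarz,

$$-\varepsilon\le\mathcal L(u)-\mathcal L(g)=2\langle r,\log v\rangle\le2\langle r,v-1\rangle=2\langle r-1,v-1\rangle-h^2\le2\chi h-h^2. \tag{13}$$

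Thus $(h-\chi)^2\le\chi^2+\varepsilon$, and so $h\le2\chi+\sqrt\varepsilon$.

**Step 2: Task diversity makes $\chi$ small.** The function $r$ is the average of the i.i.d. functions $r_k=\mathbb P_k/\rho$, whose expectation is the constant $1$. We have $\langle1,r_k\rangle=1$, and $0\le r_k\le R_T$ by (5). Therefore $\|r_k\|^2\le R_T$ and

$$\mathbb E\chi^2=\frac{\mathbb E\|r_1\|^2-1}{K}\le\frac{R_T}K. \tag{14}$$

By Markov's inequality, $\chi\le\lambda\sqrt{R_T/K}$ with probability at least $1-\delta$. This event does not depend on $g$. On it, Step 1 gives $h\le\eta$, because $2\sqrt{R_T}=T+1$.

**Step 3: Reading off the predictions.** For probability vectors $\pi,\pi'$, Cauchy–Schwarz gives

$$\mathrm{TV}(\pi,\pi')=\frac12\sum_a\big|\sqrt{\pi_a}-\sqrt{\pi'_a}\big|\big(\sqrt{\pi_a}+\sqrt{\pi'_a}\big)\le\Big(\sum_a\big(\sqrt{\pi_a}-\sqrt{\pi'_a}\big)^2\Big)^{1/2}.$$

Hence

$$\frac1H\sum_{x\in\mathcal X}\rho(x)\,\mathrm{TV}\big(g(\cdot\mid x),u(\cdot\mid x)\big)^2\le h^2. \tag{15}$$

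For two tokens the total variation distance is $|g(x)-u(x)|$, so this proves (i).

Applying (5) with $p=q=1/2$ gives $\rho(x)\ge8\mu_{\min}2^{-n}/(n+1)^2$ for $|x|=n$. By (6), each balanced prompt violating (9) therefore contributes more than $\eta^2/(\alpha2^n)$ to the left side of (8). There are thus fewer than $\alpha2^n$ such prompts, which proves (ii). $\square$

**The second choice of $\lambda$.** This refinement is used only in (11), and Corollary 1 does not need it. We use the bounded differences inequality (McDiarmid, 1989): if a function $\phi$ of $K$ independent variables changes by at most $d$ when any one variable is changed, then $\Pr(\phi>\mathbb E\phi+t)\le e^{-2t^2/(Kd^2)}$ for $t>0$.

Replacing one task changes $\chi$ by at most $\|r_k-r_k'\|/K\le\sqrt{2R_T}/K$, since $\langle r_k,r_k'\rangle\ge0$. Also $\mathbb E\chi\le\sqrt{R_T/K}$ by (14). So

$$\chi\le\big(1+\sqrt{\log(1/\delta)}\big)\sqrt{R_T/K}$$

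with probability at least $1-\delta$. Use this in place of Markov's inequality in Step 2. $\square$

## C. Proofs in Section 4

*Proof of Theorem 3.* We first extend Lemma 1. Let $\pi$ be uniform on the simplex. For each context $c$, the fact that a multinomial probability is at most one and the Dirichlet integral give

$$\prod_j\boldsymbol P_{c,j}^{N_{cj}}\le\frac{\prod_jN_{cj}!}{N_c!}=\binom{N_c+S-1}{S-1}\,\mathbb E\prod_j\pi_j^{N_{cj}}.$$

The binomial coefficient equals $\prod_{i=1}^{S-1}(1+N_c/i)\le(N_c+1)^{S-1}$. Multiply over the $S^m$ contexts and apply the AM–GM inequality with $\sum_cN_c=n-m$. This gives $\mathbb P_{\boldsymbol P}(x)\le R_n\rho(x)$.

If $c$ is the final context of $x$, the same integral gives $u(j\mid x)=(N_{cj}+1)/(N_c+S)$. For $N_c>0$ it follows that

$$\Big|u(j\mid x)-\frac{N_{cj}}{N_c}\Big|=\frac{|N_c-SN_{cj}|}{N_c(N_c+S)}\le\frac{S-1}{N_c+S}. \tag{16}$$

(i) The derivation of (12) applies with $c$ in place of $x_n$, and $1/w=\min\{1/\rho(x),R_n\}$. Use it for the $S$ singletons and their complements, with $t=2\sqrt{\log(2S/\delta)/(Kw)}$. With probability at least $1-\delta$, we get $|f_K(j\mid x)-u(j\mid x)|\le t$ for all $j$. Adding (16) proves the claim.

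(ii) The derivations of (13), (14) and (15) hold for any finite alphabet. They use the model only through $\mathbb P_k\le R_T\rho$ on the words $xa$, which holds because $R_n$ increases with $n$. Hence, with probability at least $1-\delta$, every admissible $g$ has $h\le2\sqrt{R_T/(\delta K)}+\sqrt\varepsilon$, and (15) proves the claim. $\square$
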